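# The Square-Root Exponent of Accuracy at the Top

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of learning for accuracy at the top grows as the quantile $\tau$ shrinks. For items in $\mathbb R^N$ with an arbitrary distribution and arbitrary labels, we give an algorithm whose precision is within $\epsilon$ of the best precision that a linear scoring function achieves with margin $\rho$. A single output has this property at all quantiles above $\tau$. For fixed $N$ and $\epsilon$, and $\rho=\tau^b$ with $b\le1$, the running time is $(1/\tau)^{O(1+\sqrt{bN})}$, whereas exhaustive search has an exponent of order $1+bN$. We prove that our exponent is optimal, up to a constant factor, for statistical query algorithms, and that so is our exponent $O(N)$ of $1/\epsilon$. The scoring function we return is not linear. Under the randomized Exponential Time Hypothesis this is unavoidable.

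## 1 Introduction

A search engine or a recommendation system is judged on the small fraction of items that it ranks first. Boyd, Cortes, Mohri and Radovanovic [7] made this the learning objective: the items scored above the top $\tau$-quantile should be as relevant as possible. Their margin bounds, like the earlier analysis of [10], show that a linear function that is good on the sample is good on new data. They do not show how to find one. The optimization problem of [7] is not convex, and the quadratic programs proposed for it come with no approximation guarantee.

Other algorithms for this objective also minimize surrogates [15, 16, 18, 1]. The convex surrogates of [16] are consistent under strong separation conditions. Under the weakest condition considered there, that the top items of some linear function are all relevant with a margin, their consistent surrogate is not convex.

For arbitrary data, the known guarantees come from exhaustive search or from general agnostic learning. One can try the $(1/\rho)^{\Theta(N)}$ directions of a grid, or the up to $(1/\tau)^{\Theta(N)}$ ways of cutting a $\tau$-fraction off a sample [9]. Polynomial kernels cost $(1/\tau)^{O(1/\rho)}$ up to logarithmic factors in the exponent [23], which is useful only for large margins. For general linear classification, exhaustive search is essentially optimal under standard conjectures [19, 21].

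We show that the top of a list is easier than its middle. Table 1 summarizes the comparison.

Table 1: Exponent of $1/\tau$ in the running time, for fixed $N$ and $\epsilon$ and margin $\rho=\tau^b$, $b\le 1$.

| Method | Exponent | Labels |
|---|---|---|
| Exhaustive search | $O(1+bN)$ | arbitrary |
| Weak learner of [22] | $O(1+\sqrt{bN})$ | no irrelevant item at the top |
| This paper | $O(1+\sqrt{bN})$, optimal for statistical queries | arbitrary |

The closest work is that of Patel and Vempala [22], who learn noise-free intersections of $k$ halfspaces in time $\exp(O(\sqrt{N\log(1/\rho)\log k}))$, up to polynomial factors. Their weak learner needs a halfspace that avoids a very large sample of one class, so its analysis fails when even one percent of the top items are irrelevant. We obtain the same exponent with no assumption on the labels. Our bound has an extra factor depending on $N$, so it does not subsume theirs when $N$ is large.

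With arbitrary labels it is not enough to find a large region inside the best halfspace, since that region may consist of its irrelevant items. We construct, without labels, a family of regions that covers any given small halfspace *evenly*.

We borrow from [22] the use of a volume ratio in a convex body of linear functions, and from [2] the pattern of guessing a region and renormalizing inside it. We also use outlier removal [4], partitions by the first random set containing a point [3], and the calibration method of [13, 12, 14].

Section 3 describes the algorithm and proves the covering property. Section 4 derives the learning guarantee. Because it holds at all quantiles at once, it also answers the question raised in [7] of which cutoff to train for. Section 5 gives the lower bounds.

## 2 Preliminaries

Let $\mathcal X$ be the unit ball of $\mathbb R^N$, and let $(\mathbf x,y)$ be drawn from a distribution over $\mathcal X\times\{0,1\}$, with $y=1$ for relevant items. For a scoring function $f$, let $S_{f,\tau}(\mathbf x)\in[0,1]$ be the probability that $\mathbf x$ is placed in the top $\tau$-fraction when ties are broken at random, so that $\mathrm E[S_{f,\tau}]=\tau$. The precision of $f$ is

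$$P_\tau(f)=\frac1\tau\,\mathrm E[y\,S_{f,\tau}(\mathbf x)].$$

The preference model of [7] is the case where $\mathbf x$ is a random member of a pair and $y$ indicates the preferred one. In the absence of ties, the error studied there equals $\frac12+\tau-2\tau P_\tau(f)$.

For $\|\mathbf w\|\le1$ and $t\in[-1,1]$, write

$$A=\{\mathbf x:\mathbf w\cdot\mathbf x>t\},\qquad A^\rho=\{\mathbf x:\mathbf w\cdot\mathbf x\ge t+\rho\}.$$

As in the margin loss of [7], a linear function gets credit for a relevant item only if the item clears the threshold by $\rho$:

$$\mathrm{OPT}_\rho(\tau)=\frac1\tau\sup\Big\{\mathrm E[y\,1_{A^\rho}]\;:\;(\mathbf w,t)\text{ with }\Pr[A]\le\tau\Big\}.$$

We write $v^-=\max(-v,0)$, $d=N+1$, and $\mu_R$ for a distribution $\mu$ conditioned on $R$. Running times are expected numbers of real-number operations. The constants in $O(\cdot)$ are absolute.

We use two standard facts [6]. Halfspaces cut at most $(n+1)^d$ subsets out of $n$ points, and these can be listed in time $n^{O(d)}$. If $n=O(\frac d{\eta'}\log\frac1{\eta'})$ points are drawn from a distribution, then with probability at least $1/2$ any two halfspaces that agree on them differ on a set of mass at most $\eta'$.

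## 3 Learning from random regions

### 3.1 Problem formulation and algorithm

Given $\rho,\epsilon,\tau_0\in(0,\frac12]$, we seek one function $f$ with $P_\tau(f)\ge\mathrm{OPT}_\rho(\tau)-\epsilon$ for all $\tau\ge\tau_0$. Our budget is a quantity of the form

$$\Gamma=2^{O(N^3)}\Big(\frac1\epsilon\Big)^{O(N)}\Big(\frac1{\tau_0}\Big)^{O(1)}\exp\bigg(O\Big(\sqrt{N\log\tfrac1\rho\,\log\tfrac1{\tau_0\rho}}\Big)\bigg).\tag{1}$$

Let $L_1=\log_2(2/\rho)$ and $L_2=\log_2(1/(\epsilon^2\tau_0))$. The main parameters are

$$\alpha=\min\{d,\,1+\lceil L_2/L_1\rceil\},\quad \ell=\sqrt{\alpha d},\quad T=2\lceil L_1+L_2/\alpha\rceil,\quad K=\lceil e^{18\ell}\rceil,\quad \kappa=16\alpha/\ell .$$

Note that $2\le\alpha\le\ell\le d$. The algorithm makes at most $T$ steps, each costing a factor $e^{O(\ell)}$. If $\alpha=1+\lceil L_2/L_1\rceil$, then $T=O(L_1)$. Otherwise $\alpha=\ell=d$ and $dL_1\le2L_2$. In both cases,

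$$\ell T=O\big(\sqrt{dL_1(L_1+L_2)}+L_2\big).\tag{2}$$

We also need some auxiliary parameters:

$$\Delta=4^\alpha\sqrt d,\qquad \omega=\frac1{4K\ell(16\Delta)^\alpha},\qquad \eta=\frac\omega\Delta,\qquad \theta=\frac1{48\alpha T},$$

$$J=\Big\lceil\frac d\ell\ln\frac{2\Delta}\theta\Big\rceil,\qquad W=\frac{6T(K+1)^J}\eta,\qquad \eta'=\frac{\epsilon^2\theta}{TW}.$$

Let $\mu$ be the empirical distribution of an unlabeled sample, and let $R$ be a region with $\mu(R)>0$. Apply Gram–Schmidt to the functions $1,x_1,\dots,x_N$ in $L^2(\mu_R)$, discarding null functions. This gives a vector $\boldsymbol\xi(\mathbf x)$ of at most $d$ orthonormal affine functions, with $\xi_1=1$. Define the *inner part* of $R$ and a convex body by

$$I=\{\mathbf x\in R:\|\boldsymbol\xi(\mathbf x)\|\le\Delta\},$$

$$\mathcal P=\Big\{\mathbf a:\ \|\mathbf a\|\le1,\ \int_I|\mathbf a\cdot\boldsymbol\xi|^\alpha d\mu_R\le1,\ \int_I(\mathbf a\cdot\boldsymbol\xi)^-d\mu_R\le\omega\Big\}.$$

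Thus $\mathcal P$ consists of affine functions of at most unit size that are almost nonnegative on the data. A *halfspace drawn from* a body is a set $\{\mathbf x:\mathbf a\cdot\boldsymbol\xi(\mathbf x)\le u\}$, where $\mathbf a$ is uniform in the body and $u$ is an independent exponential variable of rate $\ell$.

**Procedure REGION.** Start with $R=\mathcal X$. For $j=1,\dots,T$:

1. *Stop.* Leave the loop if $\mu(R)=0$, and otherwise with probability $1/2$.
2. *Carve.* Compute $\boldsymbol\xi$, $I$ and $\mathcal P$ for $R$. Draw $H_1,\dots,H_K$ from $\mathcal P$, draw $H$ from $(1+\kappa)\mathcal P$, and draw $i$ uniformly from $\{0,\dots,K\}$. Replace $R$ by $R^i$, where
$$R^0=R\setminus\big(I\cap(H_1\cup\dots\cup H_K)\big),\qquad R^i=(I\cap H)\setminus(H_1\cup\dots\cup H_{i-1})\quad(i\ge1).$$
Call the step *inner* if $i\ge1$.
3. *Prune.* If $J$ divides $j$ and some of the last $J$ steps were inner, pick one of these uniformly, with its coordinates $\boldsymbol\xi$. Draw $\mathbf a'$ uniformly from the unit ball, and intersect $R$ with $\{\mathbf a'\cdot\boldsymbol\xi\ge-2\theta\}$.

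After the loop, if $\mu(R)>0$, *trim* $R$ as follows. Draw $n=O(\frac d{\eta'}\log\frac1{\eta'})$ points from $\mu_R$. Choose uniformly and independently two of the subsets that halfspaces cut out of these points, and let $H'$ and $H''$ be halfspaces realizing them. Replace $R$ by $(R\cap H')\setminus H''$. Return $R$.

The body $\mathcal P$ contains the ball of radius $1/(2\Delta)$ around $(\frac12,0,\dots,0)$. It can therefore be sampled by rejection in $(2\Delta)^d=2^{O(d^2)}$ expected trials.

**Learning algorithm.** Run REGION many times to obtain a family $\mathcal R$ of regions. Fix a step size $v$ with $1/v$ an integer, and start with $f=0$. Repeat the following round:

1. Estimate $\mathrm E[(y-f)1_C]$ to within $v$, for every $C\in\mathcal R$ and every level set $C=\{f\ge u\}$.
2. If some estimate has absolute value at least $2v$, add $\pm v1_C$ to $f$, with the sign of that estimate, and clip $f$ to $[0,1]$. Otherwise return $f$.

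The number of runs and the value of $v$ are fixed in Section 4.

### 3.2 Analysis of one carving step

REGION does not know the halfspace it should cover. We analyze it by conditioning its random choices on favorable events, and we keep track of their probabilities. In this section and the next, all points belong to the support of $\mu$.

Fix $(\mathbf w,t)$ and a height $h\ge\rho$ with $t+h\le1$. Define the *slack*

$$s(\mathbf x)=t+h-\mathbf w\cdot\mathbf x .$$

Then $|s|\le2$ and $A=\{s<h\}$. Call $R$ *dense* if $\mu(R\cap A)\ge\eta\,\mu(R)$. Progress is measured by

$$\Psi(R)=\Big(\mu(R)\int_R|s|^\alpha d\mu\Big)^{1/2}.$$

Suppose that $R$ is not dense, and let $\sigma=\|s\|_{L^\alpha(\mu_R)}$. At least half of the mass of $R$ has $s\ge h$, so

$$\sigma^\alpha\ge h^\alpha/2,\qquad\text{and in particular}\qquad\sigma\ge h/2.\tag{3}$$

Write $s/\sigma=\mathbf a^*\cdot\boldsymbol\xi$ on $R$. Then $\|\mathbf a^*\|=\|s\|_{L^2(\mu_R)}/\sigma\le1$, and hence $|s|\le\Delta\sigma$ on $I$. Since $\{s<0\}\subseteq A$, we have $\int_I(s/\sigma)^-d\mu_R\le\Delta\eta=\omega$. Therefore $\mathbf a^*\in\mathcal P$. This is where we use that the threshold is near the top of the list.

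By convexity, $\kappa\mathbf a^*+\mathcal P\subseteq(1+\kappa)\mathcal P$. A *guided* carving step is one conditioned on the vector defining $H$ lying in $\kappa\mathbf a^*+\mathcal P$. Comparing volumes, this event has probability at least

$$(1+\kappa)^{-d}\ge e^{-16\ell}.\tag{4}$$

Let $\pi(z)=\min(1,e^{-\ell z})$, and let $\mathbf a$ be uniform in $\mathcal P$. In a guided step, a point $\mathbf x$ lies in each $H_i$ with probability $p(\mathbf x)$ and in $H$ with probability $\tilde p(\mathbf x)$, where

$$p=\mathrm E_{\mathbf a}\big[\pi(\mathbf a\cdot\boldsymbol\xi)\big],\qquad \tilde p=\mathrm E_{\mathbf a}\big[\pi(\mathbf a\cdot\boldsymbol\xi+\kappa s/\sigma)\big].$$

Define the *bias* of the step as $g=\tilde p/p$ if the step is inner, and $g=1$ otherwise. The function $\pi$ is nonincreasing and $\ln\pi$ is $\ell$-Lipschitz, so

$$g\le e^{16\alpha s^-/\sigma}\ \text{ everywhere},\qquad g\ge1\ \text{ where }s\le0.\tag{5}$$

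**Lemma 1** *Let $R'$ be the result of a guided carving step applied to a region $R$ that is not dense. Then:*

*(i) $(K+1)\,\mathrm E[1_{R'}(\mathbf x)/g(\mathbf x)]=1$ for all $\mathbf x\in R$;*

*(ii) $(K+1)\,\mathrm E[\Psi(R')]\le2^{-\alpha}\Psi(R)$.*

*Proof.* A point of $R\setminus I$ belongs to $R^0$ only. For $\mathbf x\in I$, the left side of (i) is $(1-p)^K+\sum_{i=1}^K(1-p)^{i-1}p=1$. This proves (i).

For (ii), normalize so that $\mu(R)=\sigma=1$. We must show that $\sum_{i=0}^K\mathrm E[\Psi(R^i)]\le2^{-\alpha}$.

Consider $R^0$ first. By Markov's inequality, $\mu(R\setminus I)\le d/\Delta^2=16^{-\alpha}$. For each $\mathbf a\in\mathcal P$, the points of $I$ with $\mathbf a\cdot\boldsymbol\xi>16$ have mass at most $16^{-\alpha}$. Hence the points of $I$ with $\Pr_{\mathbf a}[\mathbf a\cdot\boldsymbol\xi>16]>\frac12$ have mass at most $2\cdot16^{-\alpha}$. Every other point of $I$ has $p\ge e^{-16\ell}/2$, and thus

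$$(1-p)^K\le\exp(-e^{2\ell}/2)\le16^{-\alpha}.$$

Altogether $\mathrm E[\mu(R^0)]\le4\cdot16^{-\alpha}$. Since $\int_{R^0}|s|^\alpha d\mu\le1$, we get $\mathrm E[\Psi(R^0)]\le2\cdot4^{-\alpha}$.

For the other cells, define on $I$

$$\gamma(\mathbf x)=\sum_{i=1}^K\Pr[\mathbf x\in R^i]=\tilde p\sum_{i=1}^K(1-p)^{i-1}\le\tilde p\,\min(K,1/p).$$

We have $\gamma\le K$ everywhere and $\gamma\le1$ where $s\ge0$. So $\int_I\gamma\,d\mu\le1+K\eta\le2$.

For $s\ge0$ and any real $z$, the cases $z\ge-1/\ell$ and $z<-1/\ell$ give

$$\pi(z+\kappa s)\le e^{1-16\alpha s}\pi(z)+\ell z^-.$$

Hence, where $s\ge0$,

$$\gamma\le e^{1-16\alpha s}+K\ell\,\mathrm E_{\mathbf a}[(\mathbf a\cdot\boldsymbol\xi)^-].$$

The maximum of $s^\alpha e^{-16\alpha s}$ over $s\ge0$ is $(16e)^{-\alpha}$. Also $|s|\le\Delta$ on $I$, and the points with $s<0$ have mass at most $\eta$. Therefore

$$\int_I|s|^\alpha\gamma\,d\mu\le e(16e)^{-\alpha}+\Delta^\alpha K\ell\omega+\Delta^\alpha K\eta\le\Big(\frac1e+\frac14+\frac14\Big)16^{-\alpha}\le16^{-\alpha}.$$

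By the Cauchy–Schwarz inequality,

$$\sum_{i=1}^K\mathrm E[\Psi(R^i)]\le\Big(\int_I\gamma\,d\mu\int_I|s|^\alpha\gamma\,d\mu\Big)^{1/2}\le\sqrt2\cdot4^{-\alpha}.$$

The total is at most $4^{1-\alpha}\le2^{-\alpha}$. □

### 3.3 Covering a small halfspace evenly

A guided step suppresses items far below the level $t+h$ and is almost unbiased near that level. It also favors items above the level, and these could eventually swamp the region. Pruning removes them. Its favorable event is very unlikely, but it is needed only once every $J$ steps.

**Theorem 1** *There is a $\Gamma$ of the form (1) with the following property. Let $R$ be the output of REGION on $\mu$. For every $(\mathbf w,t)$ there is a function $Z\in[0,\Gamma]$ of the random choices of the procedure such that $F(\mathbf x)=\mathrm E[Z\,1_R(\mathbf x)]$ satisfies*

$$\|F-1_{A^\rho}\|_{L^1(\mu)}=O(\epsilon)\,\big(\mu(A)+\tau_0\big).$$

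*Proof.* Partition $A^\rho$ into the slabs

$$B=\{h\le\mathbf w\cdot\mathbf x-t<(1+\epsilon\theta/2)h\},$$

where $h$ runs over the numbers $\rho(1+\epsilon\theta/2)^k$, $k\ge0$, with $t+h\le1$. There are at most $2T/(\epsilon\theta)=96\alpha T^2/\epsilon$ slabs. We treat each separately and add the results. Fix a slab $B$, and let $s$ be the slack for its height $h$.

*The guided run.* We condition each successive choice of REGION, given the past, as follows.

- The loop is left exactly when the current region is dense. This has probability at least $1/2$ each time.
- Each carving step is guided. By (4), this has probability at least $e^{-16\ell}$.
- Each pruning picks, among the eligible steps, one with the smallest $\sigma$. It draws $\mathbf a'$ within distance $\theta/\Delta$ of the vector $\mathbf a^*$ of that step. This has probability at least $J^{-1}(\theta/(2\Delta))^d\ge e^{-(\ell+1)J}$.
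- The trimming sample has the property stated in Section 2. On that sample, $H'$ and $H''$ agree with the two halfspaces whose difference is $B$. This has probability at least $\frac12(n+1)^{-2d}$.

Let $Q_B$ be the law of this run. Let $R_j$ be the region after $j$ complete iterations, and let $\nu\le T$ be the number of iterations completed. The run *succeeds* if $R_\nu$ is dense. Otherwise it *fails*, in which case $\nu=T$.

Let $Z_B$ be the product of $(K+1)^\nu$, the indicator of success, and the density of $Q_B$ with respect to the law of the unconditioned run. Then

$$F_B(\mathbf x):=\mathrm E[Z_B1_R(\mathbf x)]=\mathrm E_{Q_B}\big[(K+1)^\nu1_R(\mathbf x);\text{ success}\big].$$

Set $Z=\sum_BZ_B$.

*The size of $Z$.* The probabilities listed above give

$$\ln Z\le O\big(\ell T+d\log n+\log(\alpha T/\epsilon)\big).$$

From the definitions, $\ln(1/\eta)=O(d^2)$ and $J\ln(K+1)=O(d^2+d\log T)$. Hence

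$$d\log n=O\big(d^3+d^2\log T+d\log(1/\epsilon)\big).$$

Moreover, $d^2\ln T\le T+2d^2\ln d$ and $\sqrt{dL_1\log(1/\epsilon)}\le L_1+d\log(1/\epsilon)$. Together with (2), these inequalities bound $Z$, and also $n^{O(d)}$, by a quantity of the form (1).

In the rest of the proof, expectations are taken under $Q_B$.

*The effect of pruning.* Consider a pruning, and let $\sigma$ and $\boldsymbol\xi$ belong to the step it picks. The current region lies in the inner part of that step, so $|\mathbf a'\cdot\boldsymbol\xi-s/\sigma|\le\theta$ on it. This has two consequences.

First, by (3), points of $B$ satisfy $-\epsilon\theta\sigma\le s\le0$ at every step. So pruning never removes a point of $B$.

Second, every surviving point has $s^-\le3\theta\sigma$. Since $\sigma$ was the smallest among the inner steps, (5) shows that its bias in each of the last $J$ steps was at most $e^{48\alpha\theta}=e^{1/T}$.

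For $\mathbf x\in R_j$, let $G_j(\mathbf x)$ be the product of its biases in the first $j$ steps, and set

$$Y_j(\mathbf x)=(K+1)^j/G_j(\mathbf x).$$

Set $Y_j(\mathbf x)=0$ for $\mathbf x\notin R_j$, and $Y_j=Y_\nu$ for $j>\nu$. By Lemma 1(i), $Y_j(\mathbf x)$ is a supermartingale starting at $1$. For $\mathbf x\in B$ it is a martingale, because pruning does not affect it.

*Even coverage of $B$.* For $\mathbf x\in B$, each bias lies in $[1,e^{16\alpha\epsilon\theta}]$ by (5), so $1\le G_j(\mathbf x)\le e^{\epsilon/3}$. Since $\mathrm E[Y_\nu(\mathbf x)]=1$,

$$1\le\mathrm E\big[(K+1)^\nu1_{R_\nu}(\mathbf x)\big]\le e^{\epsilon/3}\qquad(\mathbf x\in B).\tag{6}$$

*Failed runs.* Pruning cannot increase $\Psi$, and $\Psi(\mathcal X)\le2^{\alpha/2}$. Lemma 1(ii) therefore gives

$$\mathrm E\big[(K+1)^T\Psi(R_T);\ \nu=T\big]\le2^{\alpha/2}2^{-\alpha T}.$$

In a failed run, (3) gives $\Psi(R_T)\ge\mu(R_T)\rho^{\alpha/2}/\sqrt2$. By the choice of $T$, $2^{-\alpha T/2}\le(\rho/2)^\alpha\epsilon^2\tau_0$. Hence

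$$\mathrm E\big[(K+1)^\nu\mu(R_\nu);\text{ failure}\big]\le2^{-\alpha T/2}\epsilon^2\tau_0.\tag{7}$$

*Successful runs.* Let $j$ be the largest multiple of $J$ with $j\le\nu$. A point $\mathbf x\in R_\nu$ has survived all prunings up to step $j$, so $G_j(\mathbf x)\le e$. It follows that

$$(K+1)^\nu1_{R_\nu}(\mathbf x)\le e(K+1)^JY_j(\mathbf x)\le e(K+1)^J\sum_{j'=0}^TY_{j'}(\mathbf x).$$

The right side has expectation at most $6T(K+1)^J$. Integrate over $A$, and use that $\mu(R_\nu)\le\mu(R_\nu\cap A)/\eta$ in a successful run. This gives

$$\mathrm E\big[(K+1)^\nu\mu(R_\nu);\text{ success}\big]\le W\mu(A).\tag{8}$$

*Adding up.* The trimmed output differs from $R_\nu\cap B$ on a set of mass at most $2\eta'\mu(R_\nu)$. By (6), (7) and (8),

$$\|F_B-1_B\|_{L^1(\mu)}\le(e^{\epsilon/3}-1)\mu(B)+2^{-\alpha T/2}\epsilon^2\tau_0+2\eta'W\mu(A).$$

Summed over the slabs, the three terms are at most $\epsilon\mu(A)$, $96\alpha T^22^{-\alpha T/2}\epsilon\tau_0=O(\epsilon\tau_0)$, and $4\epsilon\mu(A)$. □

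## 4 Theoretical guarantees

Theorem 1 does not involve the labels, and its error is relative to the mass of the halfspace. These two features give the learning guarantee.

**Theorem 2** *Let $\rho,\epsilon,\tau_0,\delta\in(0,\frac12]$. For every distribution over $\mathcal X\times\{0,1\}$, the learning algorithm returns a function $f$ such that, with probability at least $1-\delta$,*

$$P_\tau(f)\ge\mathrm{OPT}_\rho(\tau)-\epsilon\qquad\text{for all }\tau\in[\tau_0,1].$$

*Its running time and sample size are at most $\Gamma\,\mathrm{polylog}(1/\delta)$, with $\Gamma$ of the form (1).*

*Proof.* It suffices to obtain error $O(\epsilon)$ and then rescale $\epsilon$. Let $\Gamma$ be as in Theorem 1. Any fixed power of $\Gamma/(\epsilon\tau_0)$ is again of the form (1).

Fix $\tau\ge\tau_0$ and $(\mathbf w,t)$ with $\Pr[A]\le\tau$. Draw $m$ unlabeled points, with empirical distribution $\mu$. Run REGION $M$ times independently, and let

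$$\widehat F=\frac1M\sum_{k=1}^MZ^{(k)}1_{R^{(k)}}.$$

At each point, $\widehat F$ has standard deviation at most $\Gamma/\sqrt M$ given $\mu$. Since $\mathrm E[\mu(A)]\le\tau$, Theorem 1 gives

$$\mathrm E\|\widehat F-1_{A^\rho}\|_{L^1(\mu)}\le O(\epsilon\tau)+\Gamma/\sqrt M.$$

Every possible region is given by one of $(K+2)^{O(T)}$ Boolean formulas in $O(KT)$ inequalities of degree at most two. On $m$ points there are thus $\exp(O(d^2KT\log m))$ distinct regions. By Massart's lemma, their Rademacher complexity is $O(\sqrt{d^2KT\log m/m})$.

The function $\widehat F/\Gamma$ lies in the convex hull of their indicators and $0$. Taking convex hulls does not change Rademacher complexity, and composing with a $1$-Lipschitz loss does not increase it [20]. By symmetrization, passing from $\mu$ to the true distribution adds at most $O(\Gamma\sqrt{d^2KT\log m/m})$ to the expected error.

Take $m$ and $M$ of the form (1) and large enough. By Markov's inequality, with probability at least $1/2$,

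$$\mathrm E_{\mathbf x}\big|\widehat F(\mathbf x)-1_{A^\rho}(\mathbf x)\big|=O(\epsilon\tau).\tag{9}$$

Now consider the grid of quantiles $\min(1,\tau_0(1+\epsilon)^k)$, $k\ge0$. For each of them, fix a pair $(\mathbf w,t)$ that is within $\epsilon$ of optimal in the definition of $\mathrm{OPT}_\rho$. Repeat the construction $O(\log\frac1{\epsilon\tau_0\delta})$ times with fresh samples, and let $\mathcal R$ contain all the regions obtained. With probability at least $1-\delta/2$, each grid quantile has a function $\widehat F$ satisfying (9). This function is a nonnegative combination of indicators from $\mathcal R$, with total weight at most $\Gamma$. The algorithm does not need to know the weights.

Take $1/v=\lceil3(\Gamma+1)/(\epsilon\tau_0)\rceil$. Use fresh labeled samples in each round, enough for all estimates to be accurate with probability $1-\delta/2$. Each update lowers $\mathrm E[(y-f)^2]$ by at least $2v^2-v^2=v^2$, so there are at most $1/v^2$ updates. The values of $f$ remain multiples of $v$, so it has at most $1/v+1$ nonempty level sets. At termination,

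$$\big|\mathrm E[(y-f)1_C]\big|\le3v$$

for all $C\in\mathcal R$ and all level sets $C$ of $f$.

Let $\tau$ be a grid quantile. The function $S_{f,\tau}$ is a convex combination of two indicators of level sets. It also maximizes $\mathrm E[fS]$ among functions $S$ with values in $[0,1]$ and mean at most $\tau$, and $1_{A^\rho}$ is such a function. Therefore

$$\mathrm E[yS_{f,\tau}]\ \ge\ \mathrm E[fS_{f,\tau}]-3v\ \ge\ \mathrm E[f1_{A^\rho}]-3v\ \ge\ \mathrm E[y1_{A^\rho}]-3v-3\Gamma v-O(\epsilon\tau),$$

where the last step uses (9). Hence $P_\tau(f)\ge\mathrm{OPT}_\rho(\tau)-O(\epsilon)$ on the grid.

For any other $\tau$, round up to the next grid point. The function $\tau\mapsto\tau P_\tau(f)$ is $1$-Lipschitz and $\tau\mapsto\tau\,\mathrm{OPT}_\rho(\tau)$ is nondecreasing, so the rounding costs $O(\epsilon)$. □

With $\rho=\tau_0^b$ and $b\le1$, the bound (1) gives the exponent of Table 1. Since the margin may be polynomially small, it can be removed from the benchmark when the scores have bounded density.

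**Corollary 1 (All cutoffs and list sizes)** *Suppose that $\mathbf w\cdot\mathbf x$ has density at most $c\ge1$ for every unit vector $\mathbf w$. In time $2^{O(N^3)}(1/\epsilon)^{O(N)}(c/\tau_0)^{O(\sqrt N)}\mathrm{polylog}(1/\delta)$ one can find $f$ such that, with probability at least $1-\delta$, the following hold for every nonzero linear function $h$:*

*(i) $P_\tau(f)\ge P_\tau(h)-2\epsilon$ for all $\tau\ge\tau_0$;*

*(ii) for all $k<n$, the expected Precision@$k$ of $f$ on $n$ independent items is at least that of $h$ minus $2\epsilon+\tau_0n/k$.*

*Proof.* Apply Theorem 2 with $\rho=\epsilon\tau_0/c$. A slab of width $\rho$ has mass at most $\epsilon\tau_0$, so $\mathrm{OPT}_\rho(\tau)\ge P_\tau(h)-\epsilon$. This proves (i).

An item is among the first $k$ when its quantile, counted from the top, is below the $k$-th smallest quantile $U$ of the other $n-1$ items. The expected Precision@$k$ of $f$ is thus $\frac nk\mathrm E[U\,P_U(f)]$. The law of $U$ does not depend on the scoring function, and $\mathrm E[U]=k/n$. Use (i) when $U\ge\tau_0$, and bound $U\,P_U(h)$ by $\tau_0$ otherwise. □

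## 5 Lower bounds

### 5.1 Statistical queries

A statistical query (SQ) algorithm [17] chooses functions $\phi\colon\mathcal X\to[-1,1]$ and receives $\mathrm E[y\phi(\mathbf x)]$ up to an adversarial error, called the tolerance. We also give it the distribution of $\mathbf x$, and we allow it to return any scoring function. Our algorithm is of this type: for constant $\delta$, its number of queries and its inverse tolerance are of the form (1).

The proof below uses the orthogonality argument of [5]. It also uses the device of expressing an equation as a halfspace in quadratic features, as in [24, 22].

**Theorem 3** *Let $n\ge12$ and $k\ge1$, let $q\ge2nk$ be prime, and let $Q=nq^2$. Consider an SQ algorithm that makes at most $q^{nk/3}$ queries of tolerance $q^{-nk/3}$.*

*(a) Let $N=k(n+1)^2$, $\tau=(2Q)^{-k}$ and $\rho=1/(2kQ^3)$. On some distribution with $\mathrm{OPT}_\rho(\tau)=1$, the output has $P_\tau(f)\le2/q$ with probability at least $3/4$.*

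*(b) Let $k=1$, $N=n+1$, $\rho=1/(2Q^2)$ and $\epsilon=1/(7Q)$. On some distribution, the output has $P_{1/2}(f)<\mathrm{OPT}_\rho(1/2)-\epsilon$ with probability at least $3/4$.*

In (a), we have $\rho\ge\tau^{4/k}$ and $q^{nk/3}\ge(1/\tau)^{n/9}$. Take $k=\lceil4/b\rceil$ and let $q\to\infty$. This shows that the exponent $\Omega(\sqrt{bN})$ is necessary whenever $bN$ exceeds an absolute constant, even to approximate the precision within a constant factor.

In (b), we have $q^{n/3}=(1/\epsilon)^{\Omega(N)}$, which matches the dependence of (1) on $\epsilon$. Thus resolving a mass $\tau$ at the median requires exponent $\Theta(N)$, while resolving it at the top requires only $\Theta(\sqrt N)$.

*Proof.* Let $U$ be the set of integers of absolute value less than $q/2$. For $j=1,\dots,k$, draw $\mathbf u_j\in U^n$ and $z_j\in\{-Q,\dots,Q-1\}$, uniformly and independently. For a secret $\mathbf a=(\mathbf a_1,\dots,\mathbf a_k)\in U^{nk}$, let

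$$s_j=z_j-\mathbf a_j\cdot\mathbf u_j,\qquad y_{\mathbf a}=1\iff\sum_js_j\equiv0\pmod q .$$

The features will be functions of the $z_j$ and $\mathbf u_j$ that do not depend on $\mathbf a$.

Each $y_{\mathbf a}$ has mean $1/q$, and $\mathrm E[y_{\mathbf a}y_{\mathbf a'}]=1/q^2$ for $\mathbf a\ne\mathbf a'$. The functions $y_{\mathbf a}-1/q$ are therefore orthogonal, with squared norm at most $1/q$. By Bessel's inequality, for any $\phi$ with $|\phi|\le1$, at most $q^{2nk/3-1}$ secrets satisfy

$$\big|\mathrm E[y_{\mathbf a}\phi]-\mathrm E[\phi]/q\big|>q^{-nk/3}.\tag{10}$$

Let the oracle answer $\mathrm E[\phi]/q$ whenever this is within the tolerance. Fix the coins of the algorithm, and consider the run in which every query receives this answer. Call a secret exceptional if it is zero, or if (10) holds for one of the queries or for the final function $S_{f,\tau}$. At most a fraction $3/q\le1/4$ of the secrets are exceptional. Averaging over the coins, there is a nonzero secret for which, with probability at least $3/4$,

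$$P_\tau(f)\le1/q+q^{-nk/3}/\tau.\tag{11}$$

Let $\mathbf v_j=(z_j,\mathbf u_j)$ and $\mathbf b_j=(1,-\mathbf a_j)$. Then $s_j=\mathbf b_j\cdot\mathbf v_j$, $\|\mathbf v_j\|^2\le2Q^2$ and $\|\mathbf b_j\|^2\le Q$.

For (a), take

$$\mathbf x=\frac{(\mathbf v_j\otimes\mathbf v_j)_{j\le k}}{2Q^2\sqrt k},\qquad \mathbf w=-\frac{(\mathbf b_j\otimes\mathbf b_j)_{j\le k}}{Q\sqrt k},\qquad t=-\rho .$$

Then $\mathbf w\cdot\mathbf x=-\rho\sum_js_j^2$. Both $A$ and $A^\rho$ are the event that all $s_j$ vanish. This event has probability $\tau$ and implies $y_{\mathbf a}=1$, so $\mathrm{OPT}_\rho(\tau)=1$. Since $2Q\le q^3$ and $n\ge12$, the right side of (11) is at most $2/q$.

For (b), take $\mathbf x=\mathbf v_1/(2Q)$, $\mathbf w=\mathbf b_1/Q$ and $t=-\rho$. Both $A$ and $A^\rho$ are the event $s_1\ge0$. The variable $r=\mathbf a_1\cdot\mathbf u_1$ has mean zero and is uniform modulo $q$. Given $r$, there are $Q-r$ values of $z_1$ with $s_1\ge0$, of which $(Q-r+(r\bmod q))/q$ are relevant. Hence $\Pr[A]=1/2$ and

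$$\mathrm{OPT}_\rho(1/2)\ge\frac1q+\frac{q-1}{2qQ}\ge\frac1q+\frac1{3Q}.$$

The right side of (11) is at most $1/q+2q^{-4}\le1/q+1/(6Q)$. □

### 5.2 Linear scoring functions

The exponent $\sqrt N$ is out of reach for any algorithm that returns a linear function of the given features, as the linear algorithm of [7] does. Under the randomized Exponential Time Hypothesis (ETH), no randomized algorithm decides whether a graph on $n$ vertices has a $k$-clique in time $C(k)n^{o(k)}$, for any computable $C$ [8]. We reduce from this problem using orthogonal planes, in the manner of [11].

**Theorem 4** *Assume the randomized ETH. No algorithm on rational inputs that runs in time $C(N,\epsilon)(1/(\tau\rho))^{o(N)}$, with $C$ computable, returns with probability $2/3$ a linear function $h$ with $P_\tau(h)\ge\mathrm{OPT}_\rho(\tau)-\epsilon$.*

*Proof.* Given a graph on $\{1,\dots,n\}$, consider the planar unit vectors

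$$\mathbf z_u=\frac{(n^2-u^2,\ 2nu)}{n^2+u^2},\qquad u=1,\dots,n.$$

Their angles differ by at least $1/n$, so $\mathbf z_u\cdot\mathbf z_v\le1-1/(3n^2)$ for $u\ne v$. Let $N=2k$, and let $\mathbf x_{i,u}$ be the copy of $\mathbf z_u$ in the $i$-th of $k$ orthogonal coordinate planes. These are the relevant items.

Say that two distinct items $\mathbf x_{i,u}$ and $\mathbf x_{j,v}$ *conflict* if $i=j$ or if $uv$ is not an edge. A set of $k$ relevant items without conflicts gives a $k$-clique. For each conflicting pair, add its midpoint as an irrelevant item. Take the uniform distribution on all $m\le(kn)^2$ items, and set

$$\tau=k/m,\qquad\rho=1/(6kn^2),\qquad\epsilon=1/(4k^2).$$

If $u_1,\dots,u_k$ is a clique, then $\mathbf w=k^{-1/2}\sum_i\mathbf x_{i,u_i}$ scores these $k$ items at least $\rho$ above all others. So $\mathrm{OPT}_\rho(\tau)=1$.

It remains to extract a clique from any linear $h$ with $P_\tau(h)\ge1-\epsilon$. In expectation, $h$ selects $k$ items, of which at most $1/(4k)$ are irrelevant. Let $V'$ be the set of relevant items strictly above the quantile, and let $V$ be the set of those at or above it. Then $|V|\ge k$. Let $\beta$ be the probability with which a tied item is selected.

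No irrelevant item is strictly above the quantile, so by linearity $V'$ has no conflicts. If $|V'|=k$, or if $V$ has no conflicts, we have a clique.

Otherwise $|V'|\le k-1$, which forces $\beta|V|\ge3/4$. Also $V$ contains at least $\max(1,|V|-k)\ge|V|/(k+1)$ conflicting pairs. Each of their midpoints is selected with probability at least $\beta$. The expected number of irrelevant items selected is then at least $3/(4(k+1))>1/(4k)$, a contradiction.

The assumed algorithm would thus decide $k$-clique in time $C'(k)n^{o(k)}$. □

## 6 Conclusion

For fixed dimension and accuracy, and margin $\rho=\tau^b$ with $b\le 1$, the statistical query complexity of accuracy at the top is $(1/\tau)^{\Theta(\sqrt{bN})}$ once $bN$ exceeds a constant. The upper bound is attained by an explicit algorithm that tolerates arbitrary labels and serves all cutoffs with one scoring function. The saving over exhaustive search has a simple source: the distance below a top threshold is nonnegative on almost all items, and such functions form a convex set.

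These results concern exponents. The factor $2^{O(N^3)}$ makes the algorithm impractical, and the analysis does not cover infinite-dimensional kernels. Our lower bounds for nonlinear outputs hold only in the SQ model. It remains to be seen whether the factor depending on $N$ can be made subexponential, and whether the exponent $\sqrt N$ can be achieved with no margin at all.
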